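\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newtheorem*{thm-DHX}{Theorem}
\newtheorem*{thm-A}{Theorem A}
\newtheorem*{thm-B}{Theorem B}
\newtheorem*{corollary}{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{{\it Remark}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Stability Criteria for Pairs of $2\times2$ and $3\times3$ Matrices with a Common Non-strict Lyapunov Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bS=\{S_1,S_2\}\subset\R^{d\times d}$, and suppose that $P-S_k^TPS_k\ge0$ for $k=1,2$ and some symmetric positive-definite $P$. Dai, Huang and Xiao (arXiv:1108.0239) proved that such a pair is stable under arbitrary switching exactly when its products of certain lengths have spectral radius below $1$: the lengths $1,2$ if $d=2$, and $1,2,3,4,5,6,8$ if $d=3$. We give a short, self-contained proof in which one dimension count replaces their splitting theorem, ergodic reduction and case trees. For $d=3$ the proof gives more: it suffices to test the six matrices
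\[
S_1,\quad S_2,\quad S_1S_2,\quad S_1^2S_2,\quad S_1S_2^2,\quad S_1^2S_2^2 .
\]
Examples show that none of the six can be omitted.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

\subsection{Motivations}
Let $\bS=\{S_1,S_2\}\subset\R^{d\times d}$, where $d\ge2$, and let $\rho(M)$ denote the spectral radius of a matrix $M$. A switching signal $\sigma\colon\mathbb{N}\to\{1,2\}$ defines the dynamics
\[
x_n=S_{\sigma_n}x_{n-1},\qquad x_0\in\R^d,\ n\ge1 .
\]
The pair $\bS$ is \emph{absolutely stable} if $S_{\sigma_n}\dotsm S_{\sigma_1}\to0$ for every $\sigma$. For a word $w=w_1\dotsm w_n$ in the letters $1,2$ we write $S_w=S_{w_n}\dotsm S_{w_1}$, so that the first letter acts first.

We consider pairs with a common non-strict Lyapunov matrix, that is, a symmetric positive-definite $P$ with
\begin{equation}\label{eq:P}
P-S_k^TPS_k\ge0,\qquad k=1,2.
\end{equation}
Equivalently, $\|S_k\|_P\le1$ for $k=1,2$, in the operator norm induced by $\|x\|_P=\sqrt{x^TPx}$. This keeps all orbits bounded but need not force them to decay. The main result of Dai, Huang and Xiao tells when they decay in dimensions $2$ and $3$.

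\begin{thm-DHX}[{\cite[Theorems C and D]{DHX}}]
Assume \eqref{eq:P}, with $d=2$ or $3$. Then $\bS$ is absolutely stable if and only if $\rho(S_w)<1$ for every word $w$ whose length lies in $\{1,2\}$ when $d=2$, or in $\{1,2,3,4,5,6,8\}$ when $d=3$.
\end{thm-DHX}

The proof in \cite{DHX} reduces the problem to recurrent signals by ergodic theory \cite{DHX-ERA}, and then applies a splitting theorem for such signals \cite{DHX-split}. For $d=3$ it ends with three case trees having several dozen branches in all. Our purpose is to prove the theorem by elementary linear algebra, with none of these steps. The other results of \cite{DHX}, on nonchaotic signals and almost sure stability, are neither used nor treated here.

\subsection{Absolute stability and finiteness property}
We prove the following two statements.

\begin{thm-A}
For a pair $\bS\subset\R^{2\times2}$ satisfying \eqref{eq:P}, the following are equivalent:
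\begin{enumerate}
\item[(a)] $\bS$ is absolutely stable;
\item[(b)] $\rho(S_1)<1$, $\rho(S_2)<1$ and $\rho(S_1S_2)<1$;
\item[(c)] $\|S_w\|_P<1$ for every word $w$ of length $3$.
\end{enumerate}
\end{thm-A}

\begin{thm-B}
For a pair $\bS\subset\R^{3\times3}$ satisfying \eqref{eq:P}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\bS$ is absolutely stable;
\item[(b)] $\rho(S_1)<1$, $\rho(S_2)<1$ and $\rho(S_1^pS_2^q)<1$ for all $p,q\in\{1,2\}$;
\item[(c)] $\|S_w\|_P<1$ for every word $w$ of length $9$.
\end{enumerate}
\end{thm-B}

Two of the implications are immediate. If (a) holds, the periodic signal $www\dotsm$ gives $S_w^n\to0$. Thus $\rho(S_w)<1$ for \emph{every} nonempty word $w$, and (b) follows. If (c) holds, let $L$ be the length occurring there and let $\gamma<1$ be the largest of the finitely many norms. Cutting a product into blocks of length $L$ gives
\begin{equation}\label{eq:decay}
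\|S_{\sigma_n}\dotsm S_{\sigma_1}\|_P\le\gamma^{\lfloor n/L\rfloor}\qquad\text{for all $\sigma$ and all $n\ge L$},
\end{equation}
and hence (a). So only (b)$\Rightarrow$(c) remains to be proved.

Since (a) gives $\rho(S_w)<1$ for all words, and the products in (b) are among those tested in \cite{DHX}, Theorems~A and~B contain the theorem of Dai, Huang and Xiao in full. They also show that the lengths $5$, $6$ and $8$ are unnecessary. This sharpens the finiteness result of \cite{DHX} for the generalized spectral radius
\[
\rho(\bS)=\sup_{n\ge1}\ \max_{w\in\{1,2\}^n}\rho(S_w)^{1/n}.
\]

\begin{corollary}
Assume \eqref{eq:P} and $\rho(\bS)=1$.
\begin{enumerate}
\item[(1)] If $d=2$, one of $S_1$, $S_2$, $S_1S_2$ has spectral radius $1$.
\item[(2)] If $d=3$, one of $S_1$, $S_2$, $S_1S_2$, $S_1^2S_2$, $S_1S_2^2$, $S_1^2S_2^2$ has spectral radius $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
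All these radii are at most $1$. If none equals $1$, then (b) holds, and so does \eqref{eq:decay}. For $w$ of length $n$ we get $\rho(S_w)^L\le\|S_w^L\|_P\le\gamma^n$. Hence $\rho(\bS)\le\gamma^{1/L}<1$, a contradiction.
\end{proof}

\subsection{Relation to earlier work}
We work with the subspace on which a product preserves the norm. This is an established tool; see \cite{LW}, \cite[Section~3.3]{DHX} and, in continuous time, \cite{BJ}. Extending work of Gurvits \cite{Gur}, Lagarias and Wang \cite{LW} proved that a finite set of Euclidean contractions with generalized spectral radius $1$ has a product of spectral radius $1$. They bounded its length in terms of the dimension and the number of matrices. We do not use that general theorem, since the issue here is the precise short list of products.

Two further ingredients are known. The case $M=N$ of Lemma~\ref{lem:drop} is a step in the usual proof that a Euclidean contraction with $\rho(M)<1$ satisfies $\|M^d\|<1$; for that fact see \cite{Ptak,VL}. Also, the proof of \cite[Theorem~5.4]{DHX} observes that, in dimension $3$, a norm-preserving orbit of two stable matrices avoids $111$ and $222$, and returns to the same line whenever $11$ repeats or $22$ repeats.

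What we add is that one of the mixed words $12$, $21$ has the same return property, as soon as $\rho(S_1S_2)<1$. In a signal that avoids $111$ and $222$, the gaps between occurrences of $11$, or of $22$, can be arbitrarily long, and the case trees of \cite{DHX} explore what happens in these gaps. A mixed word recurs within four steps, so no such exploration is needed.

\subsection{Outline}
Section~\ref{sec2} contains the dimension count, and Section~\ref{sec3} completes the proofs of Theorems~A and~B. The examples of Section~\ref{sec4} concern sharpness only. Section~\ref{sec5} records two extensions.

\section{Norm-preserving subspaces under a weak Lyapunov matrix}\label{sec2}

Call $M\in\R^{d\times d}$ a \emph{contraction} if $\|M\|_P\le1$, and for a contraction put
\[
\K(M)=\{x\in\R^d\colon\|Mx\|_P=\|x\|_P\}.
\]
This is a linear subspace, namely the kernel of the positive-semidefinite matrix $P-M^TPM$. Since the unit sphere is compact, $\|M\|_P<1$ exactly when $\K(M)=\{0\}$. For contractions $M$ and $N$, the inequalities $\|NMx\|_P\le\|Mx\|_P\le\|x\|_P$ give
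\begin{equation}\label{eq:K}
\K(NM)=\{x\in\K(M)\colon Mx\in\K(N)\}.
\end{equation}

\begin{lem}\label{lem:drop}
Let $M,N\in\R^{d\times d}$, $d\ge2$, be contractions, possibly equal, such that $\rho(M)$, $\rho(N)$ and $\rho(NM)$ are less than $1$. Then $\K(NM)$ or $\K(MN)$ has dimension at most $d-2$.
\end{lem}

\begin{proof}
Neither $M$ nor $N$ is an isometry, so $\K(M)$ and $\K(N)$ have dimension at most $d-1$. If the conclusion fails, \eqref{eq:K} forces $\K(NM)=\K(M)$ and $\K(MN)=\K(N)$, both of dimension $d-1$. By \eqref{eq:K} again, $M$ maps $\K(M)$ into $\K(N)$, and $N$ maps $\K(N)$ into $\K(M)$. Thus $NM$ maps the nonzero space $\K(M)$ isometrically into itself. This contradicts $(NM)^n\to0$.
\end{proof}

\section{Absolute stability of a pair of matrices}\label{sec3}

Assume \eqref{eq:P} and condition (b) of Theorem~A or~B. Because $\rho(MN)=\rho(NM)$, condition (b) is unchanged when $S_1$ and $S_2$ are interchanged, and clearly so is (c). Apply Lemma~\ref{lem:drop} to the pairs $(S_1,S_1)$, $(S_2,S_2)$ and $(S_1,S_2)$. After interchanging the two matrices if necessary, we have
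\begin{equation}\label{eq:three}
\dim\K(S_u)\le d-2\qquad\text{for each of the words }u=11,\ 22,\ 12.
\end{equation}

\begin{proof}[Proof of Theorem A]
For $d=2$, \eqref{eq:three} says that $\|S_u\|_P<1$ for $u=11,22,12$. Every word of length $3$ contains one of these as a block of consecutive letters. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem B]
Let $w=w_1\dotsm w_n$ be a word with $\|S_w\|_P=1$. We show that $n\le8$. Take a unit vector $x_0\in\K(S_w)$ and put $x_i=S_{w_i}x_{i-1}$. The norms do not increase and $\|x_n\|_P=1$, so $x_0,\dotsc,x_n$ are all unit vectors.

Suppose that a word $u\in\{11,22,12\}$ occurs twice in $w$, possibly with overlap:
\[
w_{i+1}w_{i+2}=w_{j+1}w_{j+2}=u,\qquad i<j.
\]
Then $x_i$ and $x_j$ lie in $\K(S_u)$, which has dimension at most $1$ by \eqref{eq:three}. Hence $x_j=\pm x_i$, and
\begin{equation}\label{eq:return}
S_{w_j}\dotsm S_{w_{i+1}}\ \text{ has the eigenvalue $1$ or $-1$.}
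\end{equation}

We use this twice. First, $w$ contains neither $111$ nor $222$, since \eqref{eq:return} would then apply to $S_1$ or $S_2$.

Second, $w$ contains $12$ at most once. Indeed, two successive occurrences of $12$ begin and end a block $1\,2^q\,1^p\,2$, where exponents denote repetition and $p,q\in\{1,2\}$ by the first step. Then \eqref{eq:return} applies to $S_1^{p-1}S_2^qS_1$. But this matrix has spectral radius $\rho(S_1^pS_2^q)<1$.

Therefore $w=2^a1^b2^c1^e$ with $0\le a,b,c,e\le2$, and $n\le8$. This proves (c).
\end{proof}

\begin{remark}\label{rem:seven}
The length $9$ in Theorem~B(c) can be lowered to $7$. If $a+b+c+e=7$ above, then three exponents equal $2$ and the fourth equals $1$. So $w$ contains $22\,1^b\,22$ or $11\,2^c\,11$, with $b,c\in\{1,2\}$. Then \eqref{eq:return} applies to $S_1^bS_2^2$ or $S_2^cS_1^2$, contrary to (b).
\end{remark}

\section{Examples}\label{sec4}

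In this section $d=3$, $P=I$, and $e_1,e_2,e_3$ is the standard basis. All the matrices $S_k$ below are Euclidean contractions, so \eqref{eq:P} holds. The first two examples show that each of the six matrices in Theorem~B(b) can be the only one of the six with spectral radius $1$. Thus no condition can be dropped.

\begin{example}
For $S_1=I$ and $S_2=0$, the only one is $S_1$.

For $S_1=e_2e_1^T$ and $S_2=e_1e_2^T$, we have $S_1^2=S_2^2=0$, and the only one is $S_1S_2=e_2e_2^T$.

For $S_1=e_2e_1^T+e_3e_2^T$ and $S_2=e_1e_3^T$, the matrices $S_1$ and $S_1S_2=e_2e_3^T$ are nilpotent and $S_2^2=0$. The only one is $S_1^2S_2=e_3e_3^T$.

Interchanging the matrices in the first and third pairs gives examples for $S_2$ and $S_1S_2^2$.
\end{example}

The product of length $4$ is handled by a tetrahedron.

\begin{example}
Let $v_0,\dotsc,v_3$ be the vertices of a regular tetrahedron centred at $0$, with indices taken modulo $4$. Let $R$ be the orthogonal map with $Rv_i=v_{i+1}$, and let $\Pi_i$ be the orthogonal projection onto the plane $V_i=\operatorname{span}\{v_i,v_{i+1}\}$. Any three vertices are linearly independent, so $V_i\cap V_{i+1}=\R v_{i+1}$ and $v_{i+1}\notin V_{i+2}$. Hence any three of the four planes meet only in $0$. Put
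\[
S_1=R\,\Pi_0,\qquad S_2=R\,\Pi_2 .
\]
Then $\K(S_1)=V_0$ and $\K(S_2)=V_2$, and $S_k$ agrees with $R$ on $\K(S_k)$. Therefore $S_2^2S_1^2v_0=v_0$, and $\rho(S_1^2S_2^2)=1$.

On the other hand, for all $k,l\in\{1,2\}$, formula \eqref{eq:K} gives
\[
\K(S_kS_lS_k)=\K(S_k)\cap R^{-1}\K(S_l)\cap R^{-2}\K(S_k)=V_0\cap V_2\cap V_j=\{0\},
\]
where $j$ is $1$ or $3$. If $w$ is one of $1$, $2$, $12$, $112$, $122$, then $www$ contains a block $klk$. So $\|S_w^3\|_P<1$, and the other five spectral radii are less than $1$.
\end{example}

The last example shows that the length $7$ in Remark~\ref{rem:seven} cannot be lowered.

\begin{example}
Put $y=(e_1+e_2)/\sqrt2$ and $z=(e_2-e_1)/\sqrt2$. Define nilpotent contractions on orthonormal bases by
\[
S_1\colon e_1\mapsto e_2\mapsto e_3\mapsto0,\qquad S_2\colon e_3\mapsto y\mapsto z\mapsto0 .
\]
The word $211221$ has the orbit of unit vectors
\[
\frac{e_3-y}{\sqrt2}\mapsto e_1\mapsto e_2\mapsto e_3\mapsto y\mapsto z\mapsto\frac{e_3-e_2}{\sqrt2},
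\]
so a product of length $6$ has norm $1$.

Nevertheless, $\bS$ is absolutely stable. We have $\K(S_1)=e_3^\perp$, $\K(S_2)=z^\perp$ and $S_1\K(S_1)\cap\K(S_2)=\R e_3$. Thus an orbit of unit vectors is at $\pm y$ just after the block $12$. It can continue for at most two more steps, because $S_2y=z$, $S_2z=0$, and neither $S_1y$ nor $S_1z$ lies in $\K(S_1)\cup\K(S_2)$. Hence $\|(S_2^qS_1^p)^3\|_P<1$ for $p,q\in\{1,2\}$, and Theorem~B(b) holds.
\end{example}

\section{Concluding remarks}\label{sec5}

The proof of Theorem~B uses $d=3$ only to obtain $\dim\K(S_k)\le2$. Given that bound, the argument of Lemma~\ref{lem:drop} yields \eqref{eq:three} with $1$ in place of $d-2$. So Theorem~B holds in any dimension for pairs that satisfy \eqref{eq:P} and
\[
\operatorname{rank}(P-S_k^TPS_k)\ge d-2,\qquad k=1,2.
\]
The proofs of Theorems~A and~B also apply to complex matrices, with $P$ Hermitian, conjugate transposes in \eqref{eq:P}, and a number of modulus $1$ in place of $\pm1$.

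For general pairs satisfying \eqref{eq:P} with $d\ge4$, the theorem of Lagarias and Wang \cite{LW} guarantees that some finite list of products decides absolute stability. Our argument does not determine a minimal list there, because the subspaces in \eqref{eq:three} may have dimension greater than $1$.

\end{document}
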